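# Guardrails with a Light Touch: How Few Dispatching Decisions Must Be Overridden to Reach Optimal Response Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load balancing guardrails make any dispatching policy heavy-traffic optimal for SRPT servers by overriding some of its decisions. We ask how many overrides are needed. We assume a fixed number of servers, Poisson arrivals, and job sizes with a finite moment of some order above 2.

For policies that dispatch by job size and independent coin flips, and that load the servers equally, we give an exact criterion. Overriding a fraction $\eta$ of the jobs can make such a policy optimal if and only if *discarding* a fraction $\eta$, taken from each server's largest jobs, would make its mean queue length negligible compared with the optimum. For Pareto sizes of index $\alpha>2$ at load $\rho$, the threshold is $(1-\rho)^{\alpha/(\alpha-1)}$ for Random and $(1-\rho)^{(\alpha-2)/(\alpha-1)}$ for SITA-E.

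For arbitrary policies and any $\gamma>0$, we give a rule that knows nothing about the policy and is within a factor $1+\gamma$ of optimal in heavy traffic. If the size distribution has no atom at its maximum, the rule's override rate is at most $o(1)$ above that of any heavy-traffic optimal online rule given the same recommendations.

## 1 Introduction

A dispatcher often has its own reasons for choosing a server. The server may hold the job's data, own the user's session, or be configured for jobs of that size. These reasons can conflict with keeping response times low.

Grosof, Scully, and Harchol-Balter [1] proposed *guardrails* for systems whose servers run Shortest-Remaining-Processing-Time (SRPT). Guardrails split jobs into size ranks and veto any decision that would leave a rank too unevenly spread. Whatever policy P they are applied to, the result has optimal mean response time as the load $\rho$ tends to 1.

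This guarantee does not say how much of P survives. Even when P is Random, the guardrails of [1] override a fraction of the decisions that stays bounded away from zero (Appendix A). We therefore ask:

> What is the smallest fraction of a policy's decisions that must be overridden to make it heavy-traffic optimal, and which jobs should be redirected?

For Random, Round-Robin, and equal-load Size-Interval-Task-Assignment (SITA-E), a vanishing fraction is enough. Table 1 gives the exact thresholds for Random and SITA-E.

| Job sizes | Random | SITA-E |
|---|---|---|
| Bounded | $\varepsilon$ | $\varepsilon$ |
| Exponential | $\varepsilon/\log(1/\varepsilon)$ | $\varepsilon\log(1/\varepsilon)$ |
| Pareto, $\alpha>2$ | $\varepsilon^{\alpha/(\alpha-1)}$ | $\varepsilon^{(\alpha-2)/(\alpha-1)}$ |

*Table 1. Here $\varepsilon=1-\rho$. Override rate $\eta$ suffices for heavy-traffic optimality if and only if $\eta$ divided by the entry tends to infinity.*

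Guardrails were motivated by the need to spread out small jobs. Yet Random can be repaired at the best possible rate by redirecting only the very largest jobs.

Our contributions are as follows.

- In Section 2, we define two rules, *tail guardrails* and *elastic guardrails*. Each keeps one counter per server.
- In Theorem 1, we characterize the override rates that suffice for each balanced static policy. Tail guardrails succeed at every rate at which any online rule succeeds.
- In Theorem 2, we treat arbitrary policies, including adaptive ones. We bound the response time of elastic guardrails and compare their override rate with that of any sufficiently good online rival.

## 2 Light-Touch Guardrails

### 2.1 What Is an Override?

A policy P *recommends* one of $k$ servers for each arriving job. A *supervisor* sees the job's size and the recommendation, and then dispatches the job. It *overrides* P if it picks a different server.

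The *load* of a class of jobs is the rate at which the class brings work, and the servers have total capacity 1. We write OPT for the mean number of jobs at a single SRPT server of speed 1 that receives every job.

**Definition 1.** P is *balanced static* if it recommends server $s$ with a probability that depends only on the job's size, independently across jobs, and each server is recommended load $\rho/k$. The probabilities may depend on $\rho$.

Random is balanced static. So is SITA-E, which gives each server an interval of sizes and randomizes at the endpoints if necessary.

We break ties in size with independent uniform tags, so that "the largest jobs of total load $\delta$" is always well defined. Both of our rules choose some $\delta$ and call these jobs the *top* jobs. Each top job goes to an independent, uniformly random server. The counter $G_s$ is the total size of all *non-top* jobs sent to server $s$ so far.

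### 2.2 Tail Guardrails

Let P be balanced static and let $\eta\in(0,1]$ be a budget. Let $F_s$ be the class of the largest jobs recommended to $s$, chosen to make up a fraction $\eta/k$ of all jobs. If $s$ is recommended fewer jobs than that, $F_s$ contains all of them. Jobs in $F_1\cup\dots\cup F_k$ are *flexible*. Let $\ell_s$ be the load of $F_s$, and set

$$\delta=\tfrac12\min\{\ell_1,\dots,\ell_k,\mathrm{OPT}^{-1/2}\}.$$

The *band* consists of the largest non-top jobs of total load $\delta$. Since $2\delta\le\min_s\ell_s$, all top and band jobs are flexible.

**Algorithm 1 (tail guardrails).**

1. Send a job that is not flexible to its recommended server.
2. Send a top job to a uniformly random server.
3. Send a band job to a server with the least $G_s$.
4. For any other flexible job, let $z$ be the load of the flexible jobs larger than it, and let $y$ solve $\sum_s\min(\ell_s,y)=z$. Send the job to a uniformly random server among those with $\ell_s>y$.

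The override rate is at most $\eta$, since only flexible jobs are redirected.

Step 4 deals out flexible jobs evenly, from the largest down, until each server has regained the load $\ell_s$ it gave up. Let P′ be the static policy that applies step 4 to *every* flexible job and otherwise follows P. Out of the largest flexible jobs of total load $z$, it gives server $s$ the load

$$\min(\ell_s,y)\ \ge\ \min(\ell_s,z/k).\tag{1}$$

In particular, P′ is balanced, and it spreads top and band jobs uniformly. Tail guardrails differ from P′ only on the band.

### 2.3 Elastic Guardrails

The second rule applies to any P. It has one parameter $V$, which acts as the price of an override, and it uses $\delta=1/V$.

**Algorithm 2 (elastic guardrails).**

1. Send a top job to a uniformly random server.
2. Send any other job, of size $x$, to its recommended server $p$, unless
$$x\,(G_p-\min_sG_s)>V.$$
In that case, send it to a server with the least $G_s$.

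As a server gets further ahead, it loses its large jobs first and its small jobs last.

## 3 Technical Summary

### 3.1 System Model

There are $k\ge2$ SRPT servers, each of speed $1/k$. Arrivals are Poisson with rate $\lambda$. Sizes are i.i.d. copies of $X>0$, scaled so that $\mathbf E[X]=1$. Thus $\rho=\lambda$, and we write $\varepsilon=1-\rho$. Throughout, we assume

$$\mathbf E[X^{2+\kappa}]<\infty\quad\text{for some }\kappa>0.$$

This covers the distributions allowed by the optimality theorem of [1]. Asymptotic statements refer to $\rho\to1$ with $k$ and $X$ fixed. The symbol $C$ denotes a positive constant that depends only on $k$ and $X$ and may change between uses. Subscripts, as in $C_\theta$, indicate further dependence.

The system starts empty. Policies and supervisors are *online*: future arrival times and sizes, and a static policy's future coin flips, are independent of everything that has happened. Subject to this, a supervisor may know P, $X$, $\rho$, and the entire history, and it may randomize. Its *override rate* is

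$$\limsup_{t\to\infty}\frac{\mathbf E[\text{number of overrides by time }t]}{\lambda t}.$$

For a process $Z$, let $\overline Z=\limsup_{t\to\infty}\frac1t\int_0^t\mathbf E[Z(\tau)]\,d\tau$. If $N$ is the number of jobs in the system, the mean response time is $\overline N/\lambda$. A speed-1 server can imitate the $k$ servers, so the optimality of SRPT [2] gives $\overline N\ge\mathrm{OPT}$. A supervisor is *heavy-traffic optimal* if $\overline N/\mathrm{OPT}\to1$.

### 3.2 Theorem Overview

Let $\mathrm P\setminus\eta$ be the system that discards the flexible jobs of Section 2.2 and dispatches all others as P recommends.

**Theorem 1.** *Let P be balanced static and let $\eta=\eta(\rho)\in(0,1]$. The following are equivalent.*

1. *Some supervisor with override rate at most $\eta$ is heavy-traffic optimal.*
2. *The mean number of jobs under $\mathrm P\setminus\eta$ is $o(\mathrm{OPT})$.*
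3. *Tail guardrails with budget $\eta$ are heavy-traffic optimal.*

Statement 1 ranges over all history-dependent rules. Statement 2 concerns $k$ independent M/G/1 queues, so it can be checked by direct calculation.

**Corollary 1.** *Every balanced static policy can be made heavy-traffic optimal with override rate at most $\eta$ if $\eta\cdot\mathrm{OPT}\to\infty$. For SITA-E this condition is also necessary. The thresholds in Table 1 hold.*

Our second theorem lets P be any online policy, including one that reacts to the supervisor.

**Theorem 2.** *Let $V\le\mathrm{OPT}$ and $V/\log(1/\varepsilon)\to\infty$. Apply elastic guardrails to any online policy P, and let $\eta$ be their override rate.*

*(a) The mean number of jobs satisfies $\overline N\le(1+o(1))\mathrm{OPT}+CV$.*

*(b) Suppose $X$ is unbounded or has no atom at its maximum. Suppose another online supervisor, given the same jobs and recommendations, has override rate $\eta^*$ and mean number of jobs $\mathrm{OPT}+o(V)$. Then $\eta\le\eta^*+o(1)$.*

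*(c) If P is balanced static, or recommends the servers in a fixed cyclic order (Round-Robin), then $\eta\le C/V$ for $\rho$ near 1.*

With $V=o(\mathrm{OPT})$, elastic guardrails are heavy-traffic optimal for every P. With $V$ a small constant multiple of OPT, they are within a factor $1+\gamma$ of optimal, and (b) applies against *every* heavy-traffic optimal supervisor.

### 3.3 Relationship to Prior Work

Balancing each size class across SRPT servers goes back to Avrahami and Azar [3] and Down and Wu [4]. Guardrails [1] turned this idea into a constraint that can be added to any policy. None of these papers counts overrides.

The closest quantitative results concern mostly random routing. Turner [5] studied two queues in which a vanishing fraction of the arrivals joins the shorter one. Banerjee, Budhiraja, and Estevez [6] consider exponential service times and first-come-first-served (FCFS) servers. They send a fraction of order $1-\rho$ of the jobs to the shortest queue. This comes within a constant factor of Join-the-Shortest-Queue, and the factor tends to 1 as the fraction grows relative to $1-\rho$.

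Those works analyze particular rules that do not use job sizes. Theorem 1 is necessary and sufficient over all online rules, for every balanced static policy. It shows that with known sizes and SRPT, the threshold can lie polynomially below or polynomially above $1-\rho$. We know of no earlier counterpart of Theorem 2(b) for SRPT servers.

We borrow several ideas.

- Interfering as little as possible with a given controller is a design principle of *shielding* [7].
- Counting jobs by integrating work against $dx/x^2$ is the WINE identity [8, 9].
- The CARD policy [10] regulates FCFS queues using a narrow band of job sizes.
- The exponential potential in Lemma 3 follows the analysis of the $(1+\beta)$-choice process [11].
- Algorithm 2 is a drift-plus-penalty rule in the sense of Neely [12].

## 4 Analysis of Light-Touch Guardrails

### 4.1 Preliminaries and Notation

Assume $\rho\ge1/2$ and let $\sigma^2=\mathbf E[X^2]$. Fix $0<a<b$ such that

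$$\mathbf E[X;X\le a]\le\frac1{8k},\qquad \mathbf E[X;X>b]\le\frac1{8k}.$$

Jobs of size at most $a$ are *tiny*. A balanced static policy recommends to each server a load of at least $1/(4k)$ in jobs with sizes in $(a,b]$.

For a function $f\ge0$, write $\langle f\rangle=\int_a^\infty f(x)x^{-2}\,dx$. A change of variables shows that

$$\langle f\rangle\le\frac ba\int_b^\infty\frac{f(x)}{x^2}\,dx\qquad\text{if $f$ is nondecreasing.}\tag{2}$$

The workload at time $t$ of a server of speed $\nu$ is

$$\sup_{0\le\tau\le t}\{\text{work received in }(\tau,t]-\nu(t-\tau)\}.\tag{3}$$

With Poisson input, it increases stochastically to its steady state, which the Pollaczek–Khinchine formulas describe. We also use Kingman's bound [13]: if $M$ is a centered compound Poisson process and $\beta>0$, then

$$\mathbf E\Big[\sup_{t\ge0}\,(M(t)-\beta t)\Big]\le\frac{\operatorname{Var}M(1)}{2\beta}.\tag{4}$$

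We use the following notation, usually suppressing time.

- $U_s(x)$ is the workload server $s$ would have if it kept only its jobs of size at most $x$, and $U(x)=\sum_sU_s(x)$.
- $U_0(x)$ is the workload of a speed-1 server fed all jobs of size at most $x$. By (3), $U(x)\ge U_0(x)$.
- $h(x)=\lambda\mathbf E[X;X>x]$, and $u(x)=\varepsilon+h(x)$ is the capacity left over by jobs of size at most $x$.
- $w(x)=\lambda\mathbf E[X^2;X\le x]/(2u(x))$ is the steady-state mean of $U_0(x)$, and $n=\langle w\rangle$.

By (2), $n=\Theta(\langle1/u\rangle)$. Since $h(x)\le Cx^{-1-\kappa}$, integrating over $x\ge\max(b,\varepsilon^{-1/(1+\kappa)})$ gives $n\ge\varepsilon^{-\kappa/(1+\kappa)}/C$. Hence

$$\log(1/\varepsilon)=o(n),\qquad n\le C/\varepsilon.\tag{5}$$

We will need one consequence of stability. Suppose $\overline N<\infty$ and $x<\infty$. Then $U(x)\le xN$ has bounded expected time averages, and it decreases at rate at most 1. So its mean at time $t$ is $o(t)$. Let $I_s=\frac1k\mathbf 1\{U_s(x)=0\}$ be the unused capacity at $s$, and let $I=\sum_sI_s$. Conservation of work then gives

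$$\overline I=u(x).\tag{6}$$

### 4.2 Bounding Queue Length: Key Steps

The first lemma converts workloads into numbers of jobs.

**Lemma 1.** *Under any dispatching, $N\ge\langle U\rangle$ at all times. If $\mathbf E[U(x)]\le f(x)$ at all times for all $x\in[a,\infty]$, then*

$$\overline N\le\langle f\rangle+C\log(2+f(\infty)).$$

*The same holds for $\mathrm P\setminus\eta$, and for the speed-1 server with $U_0$ in place of $U$.*

In particular,

$$n\le\mathrm{OPT}\le n+C\log(1/\varepsilon),\qquad\text{so}\qquad \mathrm{OPT}=(1+o(1))n.\tag{7}$$

Next we bound the workloads in terms of the counters. Define

$$H_s=G_s-\frac1k\sum_jG_j,\qquad R=\max_s(-H_s),\qquad Q(\beta)=\sup_t\mathbf E\Big[\sup_{\tau\le t}\big(R(\tau)-\beta(t-\tau)\big)\Big].$$

Let $\sigma_{\rm top}^2=\lambda\mathbf E[X^2;\text{top}]$. When $\delta\le1/4$, top jobs are larger than $a$, so they make up a fraction at most $C\delta$ of all jobs. Therefore $\sigma_{\rm top}^2\to0$ as $\delta\to0$.

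**Lemma 2.** *Let $\theta\in(0,1/4]$, $x\in[a,\infty]$, and $\tilde u=\varepsilon+\min(h(x),\delta)$. Under either algorithm, at all times,*

$$\mathbf E[U(x)]\le(1+4\theta)w(x)+\frac{\sigma^2}{\delta}+\frac{k^2\sigma_{\rm top}^2}{2\theta\tilde u}+k\,Q\Big(\frac{\theta\tilde u}{k}\Big).$$

**Lemma 3.**

*(a) Under tail guardrails, $Q(\beta)\le(C/\delta)\log(2+\delta/\beta)$.*

*(b) Under elastic guardrails with $V\ge4$, we have $\max_s|H_s|\le C(V+Z)$ for a process $Z\ge0$ with $\mathbf P\{Z(t)>z\}\le e^{-z/C}$. Moreover, $Q(\beta)\le CV+C\log(2+1/\beta)$.*

The last two lemmas concern a balanced static P. Let $h_s(x)$ be the load of the jobs larger than $x$ that are recommended to $s$, and put

$$v_s(x)=\varepsilon+h_s(x)+\ell_s.$$

For small $x$, the terms of order $1/\delta$ in Lemma 2 are too large, so we use a different bound there.

**Lemma 4.** *Under tail guardrails, if $h(x)>2\delta$, then at all times*

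$$\mathbf E[U_s(x)]\le\frac{C}{u(x)+\delta}+\frac{C}{v_s(x)}.$$

Finally, we need a lower bound that holds for all supervisors.

**Lemma 5.** *Consider any supervisor with override rate at most $\eta$ and $\overline N<\infty$. Let*

$$\Delta(x)=\liminf_{t\to\infty}\frac1t\int_0^t\mathbf E[U(x)-U_0(x)]\,d\tau.$$

*For every $K\ge1$, if $x\ge b$ and $v_s(x)\le Ku(x)$, then $1/v_s(x)\le C_K(\Delta(x)+1)$.*

### 4.3 Bounding Queue Length: Proofs

#### 4.3.1 Proof of Lemma 1

The jobs present whose original size is at most $x$ have total remaining size at least $U(x)$. Integrate this against $dx/x^2$. A job of original size $x_j$ contributes at most $x_j\int_{x_j}^\infty x^{-2}dx=1$, so $\langle U\rangle\le N$.

SRPT minimizes the number of jobs at each server at all times [2]. For the upper bound we may therefore use another schedule. Give tiny jobs preemptive priority in FCFS order, and serve the other jobs by SRPT.

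A tiny job's response time is at most $k$ times the sum of $a$ and the workload it would find at a speed-$1/k$ server fed *all* tiny jobs. That workload has mean at most $C$. So tiny jobs contribute at most $C$ to $\overline N$.

For $x\ge a$, let $W_s(x)$ be the total remaining size of the jobs at $s$ whose remaining size is at most $x$. The server works on these jobs whenever there are any. A job of original size above $x$ can join them only when there are none. Looking back to the last time $W_s(x)$ was zero and using (3), we get

$$W_s(x)\le U_s(x)+x.$$

Also $W_s(x)\le U_s(\infty)$. By the same reasoning, at most one non-tiny job at $s$ has remaining size at most $a$.

Each job of remaining size above $a$ contributes exactly 1 to $\langle W_s\rangle$. The number of non-tiny jobs at $s$ is thus at most

$$1+\langle U_s\rangle+\int_a^\infty\frac{\min(x,U_s(\infty))}{x^2}\,dx\le\langle U_s\rangle+2+\log\Big(1+\frac{U_s(\infty)}a\Big).$$

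Sum over $s$ and apply Jensen's inequality. The argument is unchanged for the other two systems. ∎

#### 4.3.2 Proof of Lemma 2

Let $\mathcal C$ consist of all non-top jobs and all jobs of size at most $x$. Its load is $1-\tilde u$. Feeding server $s$ all of its $\mathcal C$-jobs gives a workload of at least $U_s(x)$.

Let $A(\tau,t]$ be the total $\mathcal C$-work arriving in $(\tau,t]$. Let $M_s(\tau,t]$ be the work of the top $\mathcal C$-jobs sent to $s$ in that interval, minus its average over the servers. Put $\beta=\theta\tilde u/k$. The expression inside the supremum (3) equals

$$H_s(t)+\frac1k\Big[A(\tau,t]-(1-2\theta\tilde u)(t-\tau)\Big]+\Big[M_s(\tau,t]-\beta(t-\tau)\Big]+\Big[-H_s(\tau)-\beta(t-\tau)\Big].$$

Take the supremum of each bracket separately, and sum over $s$. The terms $H_s(t)$ cancel.

By (4), the first bracket's supremum has mean at most

$$\frac{\lambda\mathbf E[X^2;\mathcal C]}{2(1-2\theta)\tilde u}.$$

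If $h(x)\le\delta$, then $\mathcal C$ is the class of jobs of size at most $x$, and this equals $w(x)/(1-2\theta)\le(1+4\theta)w(x)$. Otherwise $\tilde u\ge\delta$, and it is at most $\sigma^2/\delta$.

The process $M_s$ is compound Poisson with mean zero and variance rate at most $\sigma_{\rm top}^2$. By (4), the second bracket contributes at most $\sigma_{\rm top}^2/(2\beta)$ per server. The third contributes at most $Q(\beta)$ per server. ∎

#### 4.3.3 Proof of Lemma 3

Every non-top job has size at most $\sigma^2/\delta$. Indeed, if its size is $x$, then all top jobs have size at least $x$, so $x\delta\le\sigma_{\rm top}^2$.

**(a)** Let $\mu=\delta/(2k^2\sigma^2)$ and $\Psi=\sum_se^{-\mu H_s}$. An arrival changes each $\mu H_s$ by at most 1, so we may use $e^{-y}\le1-y+y^2$.

Jobs outside the top and the band bring equal load to every server, so they contribute no first-order drift. Band jobs have load $\delta$ and go to a server with $H_s=-R$. The drift of $\Psi$ is therefore at most

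$$-\mu\delta\big(e^{\mu R}-\Psi/k\big)+\mu^2\sigma^2\Psi.$$

Some $H_s$ is nonnegative, so $\Psi\le(k-1)e^{\mu R}+1$. This gives $e^{\mu R}-\Psi/k\ge\Psi/k^2-1$, and the drift is at most

$$\mu\delta\Big(1-\frac{\Psi}{2k^2}\Big).$$

Since $\Psi(0)=k$, it follows that $\mathbf E[\Psi(t)]\le2k^2$ for all $t$.

Consider a window of length at most $1/(\mu\delta)$ ending at time $t_1$. On it, $\Psi(\tau)+\mu\delta(t_1-\tau)$ is a nonnegative supermartingale. By the maximal inequality, $R$ exceeds $z$ somewhere in the window with probability at most $3k^2e^{-\mu z}$. Covering $[0,t]$ by consecutive windows, starting from $t$, gives

$$\mathbf P\Big\{\sup_{\tau\le t}\big(R(\tau)-\beta(t-\tau)\big)>z\Big\}\le3k^2e^{-\mu z}\sum_{j\ge0}e^{-j\beta/\delta}\le3k^2\Big(1+\frac\delta\beta\Big)e^{-\mu z}.$$

Cap this bound at 1 and integrate over $z$ to obtain (a).

**(b)** Define

$$Z(t)=\sup_{\tau\le t}\Big\{\text{tiny work arriving in }(\tau,t]-\tfrac1k\big(\text{non-top work arriving in }(\tau,t]\big)\Big\}.$$

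A non-top job larger than $a$ is sent to $s$ only if $G_s-\min_jG_j\le V/a$. Just after the most recent such job, or at time 0 if there is none, we have $H_s\le V/a+\sigma^2V$. Since then, only tiny jobs have increased $G_s$. Hence $H_s(t)\le CV+Z(t)$. As $\sum_sH_s=0$, this gives $\max_s|H_s|\le C(V+Z)$.

The process $Z$ is a reflected compound Poisson process. Before reflection, it has upward jumps at most $a$, variance rate at most $\sigma^2$, and drift at most

$$\frac1{8k}-\frac{\rho-\delta}k\le-\frac1{8k}.$$

The exponential supermartingale with exponent $\min\{1/a,\,1/(8k\sigma^2)\}$ gives $\mathbf P\{Z(t)>z\}\le e^{-z/C}$.

Over a unit window, $Z$ rises by at most the tiny work that arrives. So its maximum over the window exceeds $z$ with probability at most $Ce^{-z/C}$. A union bound over unit windows, as in (a), gives the bound on $Q$. ∎

#### 4.3.4 Proof of Lemma 4

Since $h(x)>2\delta$, jobs of size at most $x$ are neither top nor band jobs. They are dispatched by the balanced static policy P′. So $U_s(x)$ is an M/G/1 workload with spare capacity $\varepsilon/k+h'_s$, where $h'_s$ is the load of the jobs larger than $x$ that P′ sends to $s$. We claim that

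$$h'_s\ge\frac1k\min\big\{h(x),\ \max(h_s(x),\ell_s)\big\}.\tag{8}$$

Let $z$ be the load of the flexible jobs larger than $x$. By (1),

$$h'_s\ge(h_s(x)-\ell_s)^++\min(\ell_s,z/k).$$

*Case 1: $h_j(x)\le\ell_j$ for every $j$.* All jobs larger than $x$ are flexible, so $z=h(x)$ and (8) follows.

*Case 2: $h_j(x)>\ell_j$ for some $j$.* Then $F_j$ makes up a fraction exactly $\eta/k$ of all jobs, and all its jobs are larger than $x$. So $z\ge\ell_j\ge\lambda x\eta/k$.

If $s\ne j$, the jobs of $F_s$ of size at most $x$ have load at most $\lambda x\eta/k$. Hence $z\ge\ell_j+\ell_s-\lambda x\eta/k\ge\ell_s$. Thus $z\ge\ell_s$ whether or not $s=j$. This gives $h'_s\ge(h_s(x)-\ell_s)^++\ell_s/k$, which implies (8).

By (8) and $u(x)>2\delta$, the spare capacity is at least $\min\{u(x)+\delta,\,v_s(x)\}/(2k)$. Now apply (4). ∎

#### 4.3.5 Proof of Lemma 5

Fix $x\ge b$ and $s$, and consider only jobs of size at most $x$. Write $u=u(x)$, $v=v_s(x)$, and $u_s=\varepsilon/k+h_s(x)$. The load recommended to $s$ is $1/k-u_s$.

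We first show that the supervisor diverts work away from $s$ at long-run rate at most $k\ell_s$. This is clear if $F_s$ contains every job recommended to $s$. Otherwise, let $z$ be the cutoff size of $F_s$. A diverted job has size at most $z+(X-z)^+$, so the rate is at most

$$z\lambda\eta+\lambda\mathbf E[(X-z)^+;\text{recommended to }s]=z\lambda\eta+\Big(\ell_s-\frac{z\lambda\eta}k\Big)\le k\ell_s.\tag{9}$$

We now treat two ranges of $v$.

**When $v$ is much smaller than $u$.** Here server $s$ alone holds too much work. Fix $\tau\ge1$. Let $M$ be the work recommended to $s$ during $(t-\tau,t]$, minus its mean. By (3), at time $t$,

$$U_s(x)\ge M^+-u_s\tau-\big(\text{work diverted from $s$ during }(t-\tau,t]\big).$$

Let $M_0$ be the part of $M$ due to sizes in $(a,b]$. It satisfies $\mathbf E[M_0^2]\ge\tau/C$ and $\mathbf E[M_0^4]\le C\tau^2$. The rest of $M$ is independent and centered. By Jensen's and Hölder's inequalities,

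$$\mathbf E[M^+]=\tfrac12\mathbf E|M|\ge\tfrac12\mathbf E|M_0|\ge\frac{\mathbf E[M_0^2]^{3/2}}{2\,\mathbf E[M_0^4]^{1/2}}\ge c_1\sqrt\tau,$$

where $c_1>0$ depends only on $k$ and $X$. Averaging over $t$ and using (9),

$$\Delta(x)\ge c_1\sqrt\tau-kv\tau-\frac{\sigma^2}{2u}.$$

If $c_1/(2kv)<1$, then $1/v\le C$ and we are done. Otherwise take $\sqrt\tau=c_1/(2kv)$. With $c_2=c_1^2/(4k)$, this gives $\Delta(x)\ge c_2/v-\sigma^2/(2u)$. So if $v\le c_2u/\sigma^2$, then $\Delta(x)\ge c_2/(2v)$, as required.

**When $c_2u/\sigma^2<v\le Ku$.** Here we show that the total work cannot be small as often as it is at the speed-1 server. Let

$$A=U_s(x),\qquad B=U(x)-A,\qquad S=A+B+b,\qquad q=A/S,\qquad \Phi(A,B)=A^2/S.$$

For a job of size $z$, direct calculation gives

$$\Phi(A+z,B)-\Phi(A,B)=(2q-q^2)z+\frac{(1-q)^2z^2}{S+z},$$

$$\Phi(A,B+z)-\Phi(A,B)=-q^2z+\frac{q^2z^2}{S+z}.$$

We split the drift of $\Phi$ into three parts.

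- *First-order terms.* Service, together with arrivals at their recommended servers, contributes
$$(2q-q^2)(I_s-u_s)-q^2\big((I-I_s)-(u-u_s)\big)\ge-u-I.$$
- *Second-order terms.* These are nonnegative. Keep only sizes in $(a,b]$, for which $S+z\le2S$. They contribute at least
$$\frac{a}{4k}\cdot\frac{q^2+(1-q)^2}{2S}\ge\frac a{16kS}.$$
- *Overrides.* We have $0\le\Phi(A+z,B)-\Phi(A,B+z)\le2z$. So an override lowers $\Phi$, relative to obeying, only when it diverts a job from $s$. By (9), the total loss has long-run rate at most $2k\ell_s$.

At time $t$, we have $\mathbf E[\Phi]\le\mathbf E[U(x)]=o(t)$. Using (6) and $\ell_s\le Ku$, we conclude that

$$\overline{1/S}\le C_1Ku,\tag{10}$$

where $C_1$ depends only on $k$ and $X$.

We now bound $1/S$ from below. Let $D=U(x)-U_0(x)\ge0$ and let $m\ge b$. Since $1/S$ is convex in $D$, its tangent at $D=m$ gives

$$\frac1S\ge\frac1{U_0(x)+2m}-\frac D{m^2}.\tag{11}$$

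The Pollaczek–Khinchine transform formula gives, at all times and for all $r>0$,

$$\mathbf E[e^{-rU_0(x)}]\ge\frac{u}{1-\lambda\mathbf E[(1-e^{-rX})/r;\,X\le x]}\ge\frac u{u+r\sigma^2/2}.$$

Multiply by $e^{-2mr}$ and integrate over $0<r<1/m$ to get

$$\mathbf E\Big[\frac1{U_0(x)+2m}\Big]\ge\frac{2u}{e^2\sigma^2}\log\Big(1+\frac{\sigma^2}{2um}\Big).\tag{12}$$

Take $m=\zeta/u$, where $\zeta>0$ makes the right side of (12) equal to $(C_1K+1)u$. Then $\zeta$ depends only on $K$, $k$, and $X$.

If $m<b$, then $1/v\le\sigma^2/(c_2u)\le C_K$. Otherwise (10), (11), and (12) give $\Delta(x)/m^2\ge u$. Hence

$$\Delta(x)\ge\frac{\zeta^2}u\ge\frac{\zeta^2c_2}{\sigma^2v}.\qquad\blacksquare$$

### 4.4 Optimality of Tail Guardrails

**Proof of Theorem 1.** We first show that statement 2 is equivalent to

$$\sum_s\langle1/v_s\rangle=o(n).\tag{13}$$

Under $\mathrm P\setminus\eta$, each $U_s(x)$ is an M/G/1 workload. Its spare capacity is $\varepsilon/k+\max(h_s(x),\ell_s)$, which lies between $v_s(x)/k$ and $v_s(x)$. Lemma 1 gives

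$$\overline N\le C\sum_s\langle1/v_s\rangle+C\log(1/\varepsilon).$$

For the reverse bound, if $\ell_s>1/(8k)$, then $\langle1/v_s\rangle\le C$. Otherwise server $s$ keeps a load of at least $1/(8k)$ in sizes from $(a,b]$. Then for $x\ge b$, the steady-state mean of $U_s(x)$ is at least $1/(Cv_s(x))$. Lemma 1 and (2) give $\langle1/v_s\rangle\le C\overline N$. The equivalence now follows from (5) and (7).

*Statement 1 implies (13).* By Lemma 1 and Fatou's lemma, $\langle\Delta\rangle\le\overline N-n=o(n)$. By Lemma 5, for all $K\ge1$ and $x\ge b$,

$$\frac1{v_s(x)}\le\frac1{Ku(x)}+C_K(\Delta(x)+1).$$

Integrating and using (2) gives $\langle1/v_s\rangle\le Cn/K+o(n)$. Since $K$ is arbitrary, (13) holds.

*Condition (13) implies statement 3.* By the definition of $\delta$,

$$\frac1{u+\delta}\le2\sum_s\frac1{v_s}+2\sqrt{\mathrm{OPT}},\qquad\text{so}\qquad\Big\langle\frac1{u+\delta}\Big\rangle=o(n).\tag{14}$$

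We also have $\langle1/(u+\delta)\rangle\ge\frac{\varepsilon}{\varepsilon+\delta}\langle1/u\rangle$. So (14) forces $\delta\ge\varepsilon$ for $\rho$ near 1. Moreover $\delta\to0$, so $\sigma_{\rm top}^2\to0$.

Fix $\theta\in(0,1/4]$. If $h(x)\le2\delta$, then $u\le3\delta$ and $\tilde u\ge u/2$. For $y\ge1/3$ we have $\log(2+2ky/\theta)\le C_\theta\sqrt y$. Applying this with $y=\delta/u$, Lemmas 2 and 3(a) give

$$\mathbf E[U(x)]\le(1+4\theta)w+\frac{C_\theta\,\sigma_{\rm top}^2}{u}+\frac{C_\theta}{\sqrt{u(u+\delta)}}.$$

Against $dx/x^2$, the second term integrates to $o(n)$. So does the third, by (14) and the Cauchy–Schwarz inequality. At $x=\infty$, the whole bound is at most $C_\theta/\varepsilon$.

If $h(x)>2\delta$, we use Lemma 4, whose bound integrates to $o(n)$ by (13) and (14). Lemma 1 now gives $\overline N\le(1+4\theta+o(1))n$. The algorithm does not depend on $\theta$, so we may let $\theta\to0$.

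*Statement 3 implies statement 1*, because tail guardrails have override rate at most $\eta$. ∎

**Proof of Corollary 1.** Each server is recommended a fraction at least $1/(4kb)$ of all jobs with sizes above $a$. So $\ell_s\ge\eta/C$ and $\langle1/v_s\rangle\le C/\eta$. Thus $\eta\cdot\mathrm{OPT}\to\infty$ implies (13).

Under SITA-E, the server with the smallest jobs, say server 1, receives none larger than $b$. So $h_1(x)=0$ for $x\ge b$, and $\ell_1\le b\eta$. It follows that $\langle1/v_1\rangle\ge1/(C(\varepsilon+\eta))$. Since $\varepsilon n\le C$, condition (13) forces $\eta n\to\infty$.

Under Random, $h_s=h/k$ and $\ell_s=\ell/k$, where $\ell$ is the load of the largest fraction $\eta$ of all jobs. Put $\varphi(z)=\langle1/(z+h)\rangle$. Then (13) says that $\varphi(\varepsilon+\ell)=o(\varphi(\varepsilon))$. Splitting the integral where $h(x)=z$ gives the following, up to constant factors, for $z,\eta\in(0,1]$.

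| Job sizes | $\varphi(z)$ | $\ell$ |
|---|---|---|
| Bounded | $1/z$ | $\eta$ |
| Exponential | $1/(z\log(2/z))$ | $\eta\log(2/\eta)$ |
| Pareto, $\alpha>2$ | $z^{-(\alpha-2)/(\alpha-1)}$ | $\eta^{(\alpha-1)/\alpha}$ |

In each row, (13) is equivalent to $\ell/\varepsilon\to\infty$. This gives the Random column of Table 1. The SITA-E column is $1/\varphi(\varepsilon)$, since $\mathrm{OPT}=\Theta(\varphi(\varepsilon))$. ∎

### 4.5 Guarantees for Elastic Guardrails

**Proof of Theorem 2(a).** Fix $\theta\in(0,1/4]$. We have $\tilde u\ge\varepsilon$ and $1/\tilde u\le1/u+V$. Lemmas 2 and 3(b) give

$$\mathbf E[U(x)]\le(1+4\theta)w+CV+C_\theta\,\sigma_{\rm top}^2\Big(\frac1u+V\Big)+C_\theta\log\frac1\varepsilon.$$

Here $\sigma_{\rm top}^2\to0$, because $\delta=1/V\to0$. Lemma 1 yields $\overline N\le(1+4\theta+o(1))n+CV$. Let $\theta\to0$. ∎

Parts (b) and (c) rest on one inequality. Let job $i$ have size $X_i$ and recommendation $p_i$, and let it be sent to $s_i$. In sums over jobs, $H$ is evaluated just before the job arrives. For a non-top job, Algorithm 2 picks a server $j$ that minimizes

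$$V\,\mathbf 1\{j\ne p_i\}+X_iH_j.$$

The job increases $\sum_sH_s^2$ by at most $2X_iH_{s_i}+X_i^2$. Since $\sum_sH_s^2$ starts at zero and stays nonnegative, $\sum_iX_iH_{s_i}\ge-\frac12\sum_iX_i^2$. So for *any* servers $j_i$, summing over the non-top jobs that arrive by time $t$,

$$V\sum_i\mathbf 1\{s_i\ne p_i\}\le V\sum_i\mathbf 1\{j_i\ne p_i\}+\frac12\sum_iX_i^2+\sum_iX_iH_{j_i}.\tag{15}$$

**Proof of Theorem 2(b).** Mark the rival's quantities with a star. Fix $a\le y<y'$ with $\mathbf P\{X>y'\}>0$. For $\rho$ near 1, every top job is larger than $y$.

We first show that the rival holds little work in jobs of size at most $y$. Since $U^*(x)$ is nondecreasing in $x$ and is at least $U_0(x)$, Lemma 1 gives

$$\Big(\frac1y-\frac1{y'}\Big)U^*(y)\le\int_y^{y'}\frac{U^*(x)}{x^2}\,dx\le N^*-\langle U_0\rangle+\frac{U_0(y')}y.$$

The mean $w(y')$ stays bounded as $\rho\to1$. Averaging and using (7),

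$$\overline{U^*(y)}\le C_{y,y'}\big(\overline{N^*}-n+1\big)=o(V).\tag{16}$$

In (15), let $j_i$ be the rival's choice if $X_i\le y$. Otherwise let $j_i$ be a server with the least counter, so that $H_{j_i}\le0$. It remains to bound $\sum_{X_i\le y}X_iH_{j_i}$. For this we track

$$\Pi=\sum_sH_sU_s^*(y).$$

When job $i$ arrives, each $H_s$ changes by at most $X_i$. So $\Pi$ changes by at least

$$X_iH_{j_i}\mathbf 1\{X_i\le y\}-X_i\big(U^*(y)+X_i\big),$$

with $U^*(y)$ evaluated just before the arrival. Between arrivals, since $\sum_sH_s=0$, the derivative of $\Pi$ is $\sum_sH_sI^*_s\ge-RI^*$. Here $I^*$ is the rival's unused capacity at threshold $y$. Therefore

$$\sum_{X_i\le y}X_iH_{j_i}\le\Pi(t)+\sum_iX_i\big(U^*(y)+X_i\big)+\int_0^tRI^*\,d\tau.$$

We bound the expectations of the three terms on the right.

- At time $t$, the ratio $U^*(y)/t$ tends to zero in $L^1$. It is bounded in $L^4$, because $U^*(y)$ is at most the work that has arrived in jobs of size at most $y$. So it tends to zero in $L^2$. Lemma 3(b) and Cauchy–Schwarz give $\mathbf E[\Pi(t)]=o(t)$.
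- Arrivals are Poisson and the rival is online. So the second term has long-run rate at most $\overline{U^*(y)}+\sigma^2$.
- By Lemma 3(b), equation (6), and $I^*\le1$, the third term has long-run rate at most $CVu(y)+C$.

Divide (15) by $V\lambda t$, and count every top job as overridden. This gives

$$\eta\le\eta^*+\mathbf P\{X>y\}+Cu(y)+\frac CV\big(1+\overline{U^*(y)}\big).$$

By (16),

$$\limsup_{\rho\to1}(\eta-\eta^*)\le\mathbf P\{X>y\}+C\,\mathbf E[X;X>y].$$

Let $y$ increase to the supremum of the support of $X$. There is no atom there, so the right side tends to zero. ∎

**Proof of Theorem 2(c).** Top jobs make up a fraction at most $C/V$ of all jobs. Taking $j_i=p_i$ in (15), it suffices to show that $\mathbf E[\sum_iX_iH_{p_i}]$ grows at rate at most $C$.

Suppose P is balanced static. Let $\delta_s$ be the load of the top jobs recommended to $s$. By Lemma 3(b), the rate is

$$\mathbf E\Big[\sum_sH_s(\rho/k-\delta_s)\Big]\le\delta\,\mathbf E[R]\le C.$$

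For Round-Robin, job $i$'s size and tag are independent of $H_{p_i}$. So it suffices to bound the mean of $\sum_iH_{p_i}$ over a cycle of $k$ consecutive jobs. This sum would be zero if $H$ were frozen at the start of the cycle. Each $H_s$ moves by at most the work in the cycle, whose mean is $k$. Each cycle therefore contributes at most $k^2$. By Lemma 3(b), the last, incomplete cycle contributes an amount that is bounded in $t$. ∎

## 5 Practical Considerations

### 5.1 What the Supervisor Must Know

Neither algorithm observes the servers or needs reset messages. Tail guardrails use P, $X$, and $\rho$ to compute their size cutoffs in advance. Elastic guardrails need only $V$ and the cutoff for top jobs.

The supervisors in statement 1 of Theorem 1 may observe everything. So for balanced static policies, feedback from the servers cannot lower the threshold for heavy-traffic optimality.

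### 5.2 Choosing Between the Two Rules

For balanced static policies, elastic guardrails attain any override rate $\eta$ with $\eta\cdot\mathrm{OPT}\to\infty$ while remaining heavy-traffic optimal. To see this, take $V=o(\mathrm{OPT})$ large enough in Theorem 2. By Corollary 1, this is the best possible for SITA-E. For Random with exponential or Pareto sizes, tail guardrails succeed with much smaller budgets.

Our guarantees are asymptotic. We have not optimized the constants or evaluated the rules at moderate load.

## 6 Conclusion

Making a dispatching policy heavy-traffic optimal can require very little interference. For balanced static policies, an override budget suffices exactly when discarding that many of each server's largest jobs would leave a negligible queue. For arbitrary policies, putting one price on overrides gives near-optimal response time. Unless sizes have an atom at their maximum, it does so with asymptotically no more overrides than any heavy-traffic optimal online rival.

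Three questions remain open here. The comparison in Theorem 2(b) is additive, so it does not identify the exact vanishing rate for adaptive policies. It also leaves out distributions with an atom at the maximum size. Finally, our proofs rely on finite variance, and the override thresholds for heavier tails are not determined.

## Appendix A: Override Rate of the Original Guardrails

In [1], a job of size $x$ has rank $r=\lfloor\log_cx\rfloor$, where $c=1+1/(1+\ln(1/\varepsilon))\le2$. The rank-$r$ work counters of any two servers must differ by at most $gc^{r+1}$, where $g$ is the tightness. A server's counters are reset when it becomes empty.

**Proposition 1.** *Let P be Random. Any supervisor that satisfies these constraints with constant $g$ has override rate bounded away from zero as $\rho\to1$.*

*Proof.* Let $m=\lfloor4g\rfloor+1$. For each of the $O(\log(1/\varepsilon))$ ranks that meet $(a,b]$, split the arrivals of that rank into consecutive blocks of $m$ jobs.

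In a fraction $k^{1-m}$ of the blocks, all the recommendations agree. Obeying them would change a difference of two counters by at least $mc^r>2gc^{r+1}$. So every such block contains an override or spans a reset.

The system is stable [1], so the long-run mean number of idle servers is $k\varepsilon$. Each reset starts an idle period that lasts at least until the next arrival. Resets therefore occur at rate at most $k\varepsilon$, and each falls within at most one block per rank. The override rate is thus at least

$$\frac{k^{1-m}}m\,\mathbf P\{a<X\le b\}-O\big(\varepsilon\log(1/\varepsilon)\big).\qquad\blacksquare$$
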